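\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Marginal likelihood vs convex penalties for sparse estimation:\\
an exponential gap in Mean Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal likelihood methods such as Automatic Relevance Determination (ARD) are often found to
estimate sparse vectors more accurately than the Lasso or the Group Lasso. Comparisons with
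particular penalties leave open whether a better convex penalty, tailored to the regressors, could
always remove this advantage. We prove that it cannot. There are designs with $m$ columns of equal
norm on which the worst-case Mean Squared Error (MSE) over a ball of sparse vectors is polynomial
in $m$ for ARD, and at least $\exp(m^c)$ for every least squares estimator with a convex penalty.
The penalty may be non-separable and design-dependent, and an oracle may choose its regularization
parameter. On these designs no convex penalty improves on ordinary least squares by more than a
constant factor. A gap of order $m/\log m$ with respect to subset selection already occurs with
twenty nonzero coefficients and a polynomial condition number. Conversely, we construct for every
design a convex penalty whose MSE grows at most linearly with the number of candidate models, and
show that this dependence is sharp.
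\end{abstract}

\section{Introduction}

We study the estimation of a vector $\theta\in\R^m$ with at most $s$ nonzero components from noisy
linear measurements $y=G\theta+v$. The regressors, i.e.\ the columns of $G$, may be strongly
correlated. Accuracy is measured by the Mean Squared Error on $\theta$. This is the relevant loss
when the coefficients are themselves of interest, as are the impulse responses in system
identification.

Two families of estimators are in common use. The first adds a convex penalty to the least squares
criterion. It includes the Lasso, the Group Lasso (GLasso) and Multiple Kernel Learning (MKL). The
second solves a nonconvex problem. It includes subset selection and the marginal likelihood
methods, such as ARD \citep{MacKay,Tipping}, whose relation to penalized regression is studied in
\citep{Wipf}. \citet{ABCP} compare GLasso with the Hyperparameter GLasso (HGLasso), which reduces
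to ARD under a flat hyperprior. They find that HGLasso has the better MSE properties, by exact
calculation for orthogonal regressors and by asymptotics and simulation for correlated ones. Their
work raises a basic question. Is the advantage due to a defect of GLasso, or is it out of reach of
\emph{all} convex penalties?

Subset selection has a small MSE as soon as every $2s$ columns of $G$ are far from linearly
dependent \citep{RWY}, whereas the standard guarantees for the Lasso use a restricted eigenvalue
condition \citep{BRT}. The known lower bounds concern restricted classes of penalties.
\citet{PathakMa} show that the Lasso, however tuned, can be polynomially suboptimal in MSE. For
prediction, \citet{ZWJ17} treat all coordinate-separable penalties and ask about other convex
relaxations, while \citet{ZWJ14} treat polynomial-time estimators with sparse output under a
complexity assumption. \citet{Bellec} bounds the prediction error of a seminorm penalty in terms of
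quantities which depend on that seminorm. \citet{CM} separate permutation-invariant convex
penalties from the Bayes estimator for i.i.d.\ Gaussian designs, and \citet{TYR} give lower bounds
for separable penalties and rotationally invariant designs. The advantages of nonconvex penalties
over the Lasso in support recovery are studied in \citep{LW}. To our knowledge, no earlier result
excludes that each design has its own convex penalty attaining the minimax MSE up to a constant.

We show that this fails by an exponential factor. Our contributions are the following:
\begin{enumerate}
\item[(i)] We give a lower bound on the MSE which holds for all convex penalties at once, under any
tuning rule and with no complexity assumption (Proposition \ref{lower}).
\item[(ii)] We give an explicit design, with $s=20$, on which subset selection has worst-case MSE
$O(\log m)$ and every convex penalty has worst-case MSE at least of order $m$ (Theorem
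\ref{linear}).
\item[(iii)] Our main result is a design on which ARD, with no tuning, has polynomial worst-case
MSE, while that of every convex penalty is at least $\exp(m^c)$. This holds although the sparse
eigenvalue of order $Ks$ is bounded below, for any prescribed constant $K$ (Theorem \ref{main}).
\item[(iv)] We bound the cost of convexity for every design. It is at most linear in the number of
candidate models, and this is attained. The cost of model selection is logarithmic in that number
(Theorem \ref{upper}).
\end{enumerate}

Section \ref{estimators} defines the estimators. Section \ref{simple} states the lower bound and
applies it to an example in three dimensions. Section \ref{mse} contains the results on sparse
regression, and Section \ref{concl} concludes. Proofs are collected in the Appendix.

\section{Convex and nonconvex estimators}\label{estimators}

The measurement model is
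\begin{equation}\label{model}
y=G\theta+v,\qquad v\sim\mathcal N(0,I_n),
\end{equation}
where $G\in\R^{n\times m}$ has full column rank. Any other known noise variance reduces to this one
by scaling. We write $A=G^\top G$ and $\MSE(\hat\theta,\theta)=\E\norm{\hat\theta-\theta}^2$. Norms
without a subscript are Euclidean or spectral. A vector is $k$-sparse if it has at most $k$ nonzero
components, and
\[
\phi(k):=\min\{\norm{G\theta}^2:\ \norm\theta=1,\ \theta\text{ is $k$-sparse}\}
\]
is the sparse eigenvalue of order $k$.

\subsection{The convex estimators}

A \emph{convex penalty} is any closed proper convex function $f:\R^m\to\R\cup\{+\infty\}$. It
defines
\begin{equation}\label{cvx}
\hat\theta_f=\arg\min_{\theta}\ \tfrac12\norm{y-G\theta}^2+f(\theta).
\end{equation}
The penalty may depend on $G$, on $s$ and on a prior for $\theta$, and need not be computable. It
may not depend on $y$. Ordinary least squares, Lasso, GLasso, MKL with any fixed kernels, and least
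squares over any closed convex set all have this form. To allow for tuning, define
\[
\MSE^*(f,\theta):=\E\inf_{\gamma>0}\norm{\hat\theta_{\gamma f}-\theta}^2 .
\]
This is a lower bound on the MSE under any rule for choosing $\gamma$, including cross validation.

\subsection{ARD}

For $\lambda\in\R^m_+$ let $\Lambda=\diag(\lambda)$ and $\Sigma_y(\lambda)=I+G\Lambda G^\top$. The
ARD estimator is $\hat\theta_{ARD}=\hat\Lambda G^\top\Sigma_y(\hat\lambda)^{-1}y$, where
$\hat\lambda$ is any measurable choice of global minimizer of
\begin{equation}\label{ard}
\log\det\Sigma_y(\lambda)+y^\top\Sigma_y(\lambda)^{-1}y .
\end{equation}
This is the HGLasso of \citet{ABCP} with groups of size one and a flat hyperprior. It uses the true
noise variance and does not know $s$.

\subsection{Subset selection}

Let $V_1,\dots,V_M$ be subspaces of $\R^m$ of dimension at most $s$, and let $\phi$ be the minimum
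of $\norm{G\theta}^2$ over the unit vectors of all the sums $V_i+V_j$. Let $\hat\theta_{SS}$
minimize $\norm{y-G\theta}$ over $\bigcup_jV_j$. Subset selection is the case of the $M=\binom ms$
coordinate subspaces, for which $\phi=\phi(2s)$. The following bounds are standard; see e.g.\
\citep{RWY}.

\begin{proposition}\label{ss}
For all $\theta\in\bigcup_jV_j$ one has $\MSE(\hat\theta_{SS},\theta)\le16(s+\log M)/\phi$. Every
estimator has MSE at least $1/(13\phi)$ at some point of $\bigcup_jV_j$.
\end{proposition}

\section{Convexity vs.\ accuracy: a simple example}\label{simple}

Given finitely many points $\theta^a\in\R^m$ and a stochastic matrix $P$, we call
\[
\Delta^a:=\sum_bP_{ab}\theta^b-\theta^a
\]
the \emph{drift} at $a$. At the point where a convex penalty is largest, moving along the drift
does not increase the penalty. The penalty therefore cannot resist noise in that direction. The
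next result makes this quantitative. Its proof uses large signals to isolate the linear term of the
optimality conditions, as in \citep{Bellec}.

\begin{proposition}\label{lower}
Suppose that $\beta,\delta>0$ and that, for all $a$,
\begin{equation}\label{drift}
\norm{G\Delta^a}\ge\beta\norm{G^\top G\Delta^a},\qquad\norm{G\Delta^a}\ge\delta .
\end{equation}
Let $t\ge10(m+\beta^2\norm A)/\delta$. Then:
\begin{enumerate}
\item[(i)] there is a probability vector $\pi$ such that
$\sum_a\pi_a\MSE(\hat\theta_f,t\theta^a)\ge\beta^2/6$ for every convex penalty $f$;
\item[(ii)] $\max_a\MSE^*(f,t\theta^a)\ge\beta^2/40$ for every convex penalty $f$.
\end{enumerate}
\end{proposition}

Proposition \ref{ss} involves only differences of two admissible parameters. A drift can involve
three or more, and may be much less well observed. To see this, let $N\ge3$ be odd, $R=N/3$, and
\begin{equation}\label{crown}
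G=\diag(1,1,R^{-1/2}),\qquad
p^j=\Big(N\cos\frac{\pi j}N,\ N\sin\frac{\pi j}N,\ (-1)^j\Big),\quad j\in\Z/2N\Z .
\end{equation}
The points zigzag around a horizontal circle. Since $p^{j+N}=-p^j$, they lie on $N$ lines through
the origin, which we take as the models $V_j$.

Let $x=\alpha_1p^j+\alpha_2p^k$ with $p^j,p^k$ on different lines. Then
\begin{equation}\label{flat}
|x_3|\le2\max_i|\alpha_i|\le N\sin(\pi/N)\max_i|\alpha_i|\le\norm{(x_1,x_2)} .
\end{equation}
Hence $\phi\ge1/2$, and model selection has MSE at most $32(1+\log N)$.

Now let $P$ move from $j$ to $j\pm1$ with equal probability. Each drift has third component $\pm2$,
while its first two components have norm $N(1-\cos(\pi/N))\le5/N\le2/R$. So $\norm{G\Delta^j}\ge
2/\sqrt R$ and $\norm{A\Delta^j}\le2\sqrt2/R$, which gives \eqref{drift} with $\beta^2=R/2$. Every
convex penalty therefore has MSE at least $N/36$ somewhere on the $N$ lines.

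\section{Mean Squared Error properties of convex estimators}\label{mse}

\subsection{From configurations to regressors}

In sparse regression the models are the coordinate subspaces and cannot be chosen. We recover the
freedom to choose them by adding accurate measurements of linear constraints. For $x\in\R^q$ we call
$x_q$ the \emph{height} and $\bar x=(x_1,\dots,x_{q-1})$ the \emph{horizontal part}.

\begin{definition}
Let $R\ge1$. An \emph{$(s_0,k,R)$-configuration} in $\R^q$ consists of finitely many $s_0$-sparse
points $x^a$, a stochastic matrix $P$, and a matrix $H$ with $Hx^a=0$ for all $a$, such that
\begin{enumerate}
\item[(C1)] $|x_q|\le\norm{\bar x}+\norm{Hx}$ for every $k$-sparse $x\in\R^q$;
\item[(C2)] every drift has height $\pm2$ and horizontal part of norm at most $2/R$.
\end{enumerate}
\end{definition}

The dimension $q$ can always be increased by inserting zero horizontal coordinates. Given a
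configuration, set $A_0=H^\top H+\diag(1,\dots,1,1/R)$. Choose $\tau\ge2\norm{A_0}+1$, let $D$ be
diagonal with $D_{jj}^2=\tau-(A_0)_{jj}$, and define, with $m=n=2q$,
\begin{equation}\label{design}
G=\frac1{\sqrt2}\begin{bmatrix}A_0^{1/2}&A_0^{1/2}\\D&-D\end{bmatrix},\qquad
\theta^a=\frac1{\sqrt2}\begin{bmatrix}x^a\\x^a\end{bmatrix}.
\end{equation}

\begin{lemma}\label{assemble}
All columns of $G$ have squared norm $\tau/2$, and $\phi(2k)\ge1/6$. The eigenvalues of $A$ lie in
$[1/R,\tau]$ and at most one is below $1$, so least squares has MSE at most $m+R$. The
$2s_0$-sparse points $\theta^a$ satisfy \eqref{drift} with $\beta^2=R/2$ and $\delta=2/\sqrt R$.
\end{lemma}

The common column norm can be changed at will, since rescaling $G$ and $\theta$ multiplies all the
worst-case errors below by the same factor.

\subsection{Properties at fixed sparsity}

Encoding each line of example \eqref{crown} by seven coordinates gives the first separation.

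\begin{theorem}\label{linear}
There are absolute constants $c,C>0$ such that, for every sufficiently large even $m$, there is an
explicit $m\times m$ matrix $G$, with columns of equal norm and condition number at most $m^C$, for
which:
\begin{enumerate}
\item[(a)] subset selection with $s=20$ has MSE at most $C\log m$ at every $20$-sparse $\theta$;
\item[(b)] for every convex penalty $f$ there is a $20$-sparse $\theta$ with $\norm\theta\le m^C$
and $\MSE^*(f,\theta)\ge cm$, while least squares has MSE at most $2m$.
\end{enumerate}
\end{theorem}

Since $s$ is fixed, the better estimator here is computable in polynomial time.

\subsection{Properties at growing sparsity}

Our main result makes the gap exponential, shows that it persists under a lower bound on sparse
eigenvalues of higher order, and shows that ARD is on the favorable side of it.

\begin{theorem}\label{main}
For every integer $K\ge30$ there are $c,C>0$ with the following property. For every sufficiently
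large even $m$ there are an invertible $m\times m$ matrix $G$ with columns of equal norm, an
integer $s\le\sqrt m$, and numbers $R\ge\exp(m^c)$ and $\varrho\le\exp(m^C)$ such that, on
\[
\mathcal S=\{\theta\in\R^m:\ \theta\text{ is $s$-sparse},\ \norm\theta\le\varrho\},
\]
\begin{enumerate}
\item[(a)] $\phi(Ks)\ge1/6$, and $\sup_{\mathcal S}\MSE(\hat\theta_{SS},\theta)\le96s(1+\log m)$;
\item[(b)] $\sup_{\mathcal S}\MSE(\hat\theta_{ARD},\theta)\le m^C$;
\item[(c)] $\sup_{\mathcal S}\MSE^*(f,\theta)\ge R/80$ for every convex penalty $f$, while least
squares has MSE at most $2R$;
\item[(d)] there is a prior on $\mathcal S$ under which every $\hat\theta_f$ has average MSE at
least $R/12$.
\end{enumerate}
\end{theorem}

By (d), drawing the penalty at random does not help either. The proof rests on two lemmas. The
first replaces the zigzag \eqref{crown} by one in which the height is controlled on combinations of
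any $r$ points.

\begin{lemma}\label{zigzag}
For every $r\ge2$ there is $C$ such that the following holds for all large integers $\ell$. There
are a set $\Omega=\{0,1\}^h$ with $h\le C\ell$, a stochastic matrix $P$ on $\Omega$, and maps
$\eta:\Omega\to\{\pm1\}$ and $F:\Omega\to\Z^p$ with $p\le\ell^C$, computed in binary by a Boolean
circuit with at most $\ell^C$ gates, such that
\begin{equation}\label{z1}
\sum_bP_{ab}\eta(b)=-\eta(a),\qquad\Big\Vert\sum_bP_{ab}F(b)-F(a)\Big\Vert\le\ell^C
\qquad(a\in\Omega),
\end{equation}
and
\begin{equation}\label{z2}
\Big\Vert\sum_a\alpha_aF(a)\Big\Vert\ge2^\ell\norm\alpha_1
\qquad\text{for every $r$-sparse }\alpha\in\R^\Omega .
\end{equation}
\end{lemma}

The second lemma represents these exponentially many points by sparse vectors of polynomial
dimension. Any sparse linear combination of the vectors then acts as a combination of boundedly
many points.

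\begin{lemma}\label{encode}
For every integer $K\ge1$ there is $C$ such that the following holds with $r=160K+2$. Let
$Z\subseteq\{0,1\}^\nu$, $\nu\ge2$, be the set of Boolean solutions of a system of real polynomial
equations of degree at most two. There are integers $\nu\le s_1\le q_1\le\nu^C$ and $s_1$-sparse
vectors $c^z\in\{0,1\}^{q_1}$, $z\in Z$, with this property. Whenever $\sum_z\alpha_zc^z$ is
$Ks_1$-sparse, there is an $r$-sparse $\alpha'\in\R^Z$ such that
\[
\sum_z\alpha_zg(z)=\sum_z\alpha'_zg(z)\qquad\text{for every affine function }g .
\]
\end{lemma}

The tools behind Lemma \ref{encode} come from other fields. Random kernels with many sparse Boolean
vectors, and tensor squares in which sparsity forces low rank, are used in hardness proofs for the
sparsest vector problem \citep{AK,BGLR}; the use of Sauer's lemma in such constructions goes back
to \citep{Ajtai}. The passage from low rank to few points is the flat extension argument of
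\citep{CF,LM}. We prove the versions that we need.

\begin{remark}
The design in Theorem \ref{main} has an exponentially large condition number. This cannot be
avoided. By Proposition \ref{ss}, least squares is within a factor $13m\norm A\norm{A^{-1}}$ of the
minimax MSE over all $s$-sparse vectors.
\end{remark}

\begin{remark}
The comparison with subset selection carries over to the settings of \citet{ABCP}. For groups of
fixed size $k$, use $G\otimes I_k$ and the points $\theta^a\otimes e_1$; neither \eqref{drift} nor
the sparse eigenvalue, now counted in groups, changes. For random regressors $G_n$ with
$G_n^\top G_n/n\to A$ in probability, the numbers $\beta,\delta,\phi$ depend continuously on the
Gram matrix. Propositions \ref{ss} and \ref{lower} then give the same bounds on $n\,\MSE$, up to
constants, conditionally on $G_n$ and with probability tending to one.
\end{remark}

\subsection{Properties using general regressors}

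We finally bound what convexity can cost on an arbitrary design. The penalty is built from a
Lipschitz extension \citep{McShane}, written as a difference of convex functions \citep{Hartman}.

\begin{theorem}\label{upper}
Let $V_1,\dots,V_M$ and $\phi$ be as in Proposition \ref{ss}. Suppose that at most $d\ge1$
eigenvalues of $G^\top G$ are below $\phi/2$. There is a convex penalty $f$ such that
\[
\MSE(\hat\theta_f,\theta)\le22\,\frac{dm+d^2M}{\phi}\qquad\text{for all }\theta\in\bigcup_jV_j .
\]
\end{theorem}

In example \eqref{crown} one has $m=3$, $d=1$ and $M=N$. The best worst-case MSE of a convex
penalty thus lies between $M/36$ and $44(M+3)$, so the linear dependence on $M$ is sharp for
general lists of models.

For $s$-sparse vectors, Theorem \ref{upper} and Proposition \ref{ss} show that the best convex
penalty is always within a factor $572\,m^2\binom ms$ of the minimax MSE. The largest possible
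ratio is therefore polynomial in $m$ when $s=20$. When $s$ is unrestricted, it lies between
$\exp(m^c)$ and $\exp(Cm)$.

\section{Conclusions}\label{concl}

We have compared nonconvex sparse estimators with the whole class of convex penalties, using the
MSE on the coefficients. The findings are these:
\begin{itemize}
\item on some designs no convex penalty gains more than a constant factor from sparsity in the
worst case, while ARD and subset selection gain an exponential factor;
\item the obstruction is statistical, and is not removed by unlimited computation, by knowledge of
the design or by oracle tuning;
\item on every design the loss is at most linear in the number of models, up to a factor polynomial
in the dimension.
\end{itemize}
These are worst-case statements, obtained with highly collinear regressors and large signals. The
bound for ARD concerns global maximizers of the marginal likelihood. The lower bounds do not cover
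prediction error, other data-fit terms, or penalties whose shape depends on $y$, as in the adaptive
Lasso. It remains open whether $\exp(m^c)$ can be improved to $\exp(cm)$, and whether a comparable
gap occurs for the Toeplitz regressors of system identification.

\section{Appendix}

\subsection{Proof of Proposition \ref{ss}}

Let $\theta\in V_i$, $e=\hat\theta_{SS}-\theta$, and let $\Pi_j$ project onto $G(V_i+V_j)$.
Optimality gives $\norm{Ge}^2\le2v^\top Ge$, so
$\phi\norm e^2\le\norm{Ge}^2\le4\max_j\norm{\Pi_jv}^2$. Since $\E\exp(\norm{\Pi_jv}^2/4)\le2^s$,
Jensen's inequality gives $\E\max_j\norm{\Pi_jv}^2\le4(s+\log M)$.

For the lower bound, choose $\theta,\theta'$ in the union with $\norm{G(\theta-\theta')}=1$ and
$\norm{\theta-\theta'}^2=1/\phi$. Every test between them has average error probability at least
$\mathbb P[\mathcal N(0,1)>1/2]>4/13$. When the test that picks the point nearer to $\hat\theta$
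errs, the squared error is at least $1/(4\phi)$. \qed

\subsection{Proof of Proposition \ref{lower}}

The least squares estimate is $x=\theta+\xi$, with $\xi\sim\mathcal N(0,A^{-1})$. The function
\[
J(x)=\min_u\ \tfrac12\norm{G(x-u)}^2+f(u)
\]
is the Moreau envelope of $f$ in the metric $A$. It is finite and convex, grows at most
quadratically, and has gradient $z(x)=A(x-\hat\theta_f)\in\partial f(\hat\theta_f)$. The map
$x\mapsto x-\hat\theta_f$ is nonexpansive in this metric. Writing $e=\hat\theta_f-\theta$, we have
$z=A(\xi-e)$.

\emph{(i)} The function $\bar J(\theta)=\E J(\theta+\xi)$ is convex and $\bar J\ge J$. Fix $a$, and
let $z=z(t\theta^a+\xi)$. Let $\chi$ be the indicator of $\{\xi^\top A\Delta^a>0\}$, an event of
probability $1/2$. Then
\[
\bar J(t\theta^a+\chi t\Delta^a)\ge J(t\theta^a+\chi t\Delta^a)
\ge J(t\theta^a+\xi)+z^\top(\chi t\Delta^a-\xi).
\]
By nonexpansiveness, $\E z^\top\xi=\E(z-z(t\theta^a))^\top\xi\le\E\norm{G\xi}^2=m$. Taking
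expectations and using the convexity of $\bar J$ gives
\[
\frac12\Big(\sum_bP_{ab}\bar J(t\theta^b)-\bar J(t\theta^a)\Big)\ge t\,\E[\chi z^\top\Delta^a]-m .
\]
Let $\pi^0$ be a stationary distribution of $P$. The left side has mean zero under $\pi^0$, so
$\sum_a\pi^0_a\E[\chi z^\top\Delta^a]\le m/t\le\delta/10$.

Write $r_a=\MSE(\hat\theta_f,t\theta^a)$. The variable $\xi^\top A\Delta^a$ is centered Gaussian
with variance $\norm{G\Delta^a}^2$. By \eqref{drift} and the Cauchy--Schwarz inequality,
\[
\E[\chi z^\top\Delta^a]\ge\norm{G\Delta^a}\Big(\frac1{\sqrt{2\pi}}-\frac{\sqrt{r_a/2}}\beta\Big).
\]
Take $\pi_a$ proportional to $\pi^0_a\norm{G\Delta^a}$, which does not depend on $f$. Since
$\norm{G\Delta^a}\ge\delta$, we get $\sum_a\pi_a\sqrt{r_a/2}\ge0.298\,\beta$. Jensen's inequality
gives $\sum_a\pi_ar_a\ge\beta^2/6$.

\emph{(ii)} The event $E_a=\{\xi^\top A\Delta^a\ge\norm{G\Delta^a},\ \norm{G\xi}^2\le20m\}$ has
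probability at least $0.158-0.05>1/10$. It suffices to show that, for some $a$, the error at
$t\theta^a$ exceeds $\beta/2$ for all $\xi\in E_a$ and all $\gamma>0$.

Suppose not. For each $a$ choose $\xi^a\in E_a$ and $\gamma_a>0$ for which the estimate is
$\hat\theta^a=t\theta^a+e^a$ with $\norm{e^a}\le\beta/2$. Let $a$ maximize $f(\hat\theta^a)$ and
put $u=\sum_bP_{ab}\hat\theta^b$. Then $f(u)\le f(\hat\theta^a)$. As $z=A(\xi^a-e^a)$ belongs to
$\gamma_a\partial f(\hat\theta^a)$, it follows that $z^\top(u-\hat\theta^a)\le0$.

On the other hand, $\norm{u-\hat\theta^a-t\Delta^a}\le\beta$, and \eqref{drift} gives
$z^\top\Delta^a\ge\norm{G\Delta^a}/2\ge\delta/2$. Moreover
\[
\beta\norm z\le\beta\sqrt{20m\norm A}+\beta^2\norm A/2\le3(m+\beta^2\norm A)<t\delta/2 .
\]
Hence $z^\top(u-\hat\theta^a)>0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{assemble}}

For $\theta=(\theta',\theta'')\in\R^q\times\R^q$ put $\theta_\pm=(\theta'\pm\theta'')/\sqrt2$. This
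is an orthogonal change of variables, and
\begin{equation}\label{pm}
\norm{G\theta}^2=\theta_+^\top A_0\theta_++\norm{D\theta_-}^2 .
\end{equation}
The column norms are read from \eqref{design}. The claims on eigenvalues follow from
$A_0\succeq\diag(1,\dots,1,1/R)$ and $(\norm{A_0}+1)I\preceq D^2\preceq\tau I$. By (C1),
\begin{equation}\label{a0}
\norm u^2\le3\,u^\top A_0u\qquad\text{for every $k$-sparse }u\in\R^q .
\end{equation}
If $\theta$ is $2k$-sparse, at most $k$ indices have $\theta'_j\theta''_j\ne0$. At the others
$|\theta_{+,j}|=|\theta_{-,j}|$. So $\theta_+=u+u'$, with disjoint supports, where $u$ is
$k$-sparse and $\norm{u'}\le\norm{\theta_-}$. Therefore
\[
\norm{G\theta}^2\ge\tfrac12u^\top A_0u-\norm{A_0}\norm{u'}^2+(\norm{A_0}+1)\norm{\theta_-}^2
\ge\tfrac16\norm u^2+\norm{\theta_-}^2\ge\tfrac16\norm\theta^2 .
\]
Finally, a drift $\Delta$ of the configuration satisfies $H\Delta=0$. By (C2),
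$\Delta^\top A_0\Delta\ge4/R$ and $\norm{A_0\Delta}^2\le8/R^2$. Since $\theta^a_+=x^a$ and
$\theta^a_-=0$, this is \eqref{drift}. \qed

\subsection{Proof of Theorem \ref{linear}}

Let $N$ be the largest odd integer with $7N+3\le m/2$, and take $p^j$, $P$ and $R=N/3$ from Section
\ref{simple}. Write $x=(X,w)\in\R^{N\times7}\times\R^3$, with the rows of $X$ indexed by
$0,\dots,N-1$ and with height $w_3$. For $0\le j<N$ put
\[
x^j=(N^{-1}e_j\mathbf 1^\top,\ p^j),\qquad x^{j+N}=-x^j .
\]
These points are $10$-sparse. They are annihilated by
\[
Hx=6N^3\Big((X_{jl}-X_{j1})_{j,l},\ \ w-N\sum_jX_{j1}p^j\Big).
\]
The horizontal part of a drift has squared norm at most $(10.5+25)/N^2\le(2/R)^2$, so (C2) holds.

Let $x$ be $20$-sparse and $\varepsilon=\norm{Hx}/(6N^3)$. All but at most two rows of $X$ contain
a zero, and such a row has $|X_{j1}|\le\varepsilon$. As $\norm{p^j}\le2N$, the vector $w$ is within
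$(1+2N^3)\varepsilon\le\norm{Hx}/2$ of a combination of two points $p^j$. Then \eqref{flat} gives
(C1).

We have a $(10,20,R)$-configuration, which we pad to dimension $m/2$. With $\tau=2\norm{A_0}+1$,
both $\tau$ and the smallest $t$ allowed in Proposition \ref{lower} are polynomially bounded in
$m$. The theorem follows from Lemma \ref{assemble} and Propositions \ref{ss} and \ref{lower}. \qed

\subsection{Proof of Lemma \ref{zigzag}}

We perturb a lattice on a torus so that nearby points are affinely independent, and take for $F$ a
list of trigonometric functions with bounded second derivatives. Throughout, $r$ is fixed, $\ell$
is large, and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$.

\paragraph{The points.}
Set $E=r^3+2$, $M_0=2^\ell$ and $M_i=M_{i-1}^{4Er}$ for $1\le i\le r$. Let
$\Omega=(\Z/M_r\Z)^r$, written in binary. Let $n_i(a)\in\{0,\dots,M_i^r-1\}$ be the integer whose
digits in base $M_i$ are the coordinates of $a$ modulo $M_i$. Define
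\[
u(a)=a+\sum_{i=0}^{r-1}M_i^{-E}\big(n_i(a),n_i(a)^2,\dots,n_i(a)^r\big)\in(\R/M_r\Z)^r .
\]
The $i$-th term of the sum has entries at most $M_i^{-2}$. The $2r$ differences $u(a\pm e_l)-u(a)$
are thus small perturbations of $\pm e_l$, and their convex hull in $\R^r$ contains zero. Let the
row $P_{a\cdot}$ consist of the corresponding convex weights on the neighbors $a\pm e_l$. With
$\eta(a)=(-1)^{a_1+\dots+a_r}$, the first identity in \eqref{z1} holds.

\paragraph{The map $F$.}
For $1\le i\le r$ let $W_i$ be the set of sums of at most $r$ vectors of the form $\pm2^{-k}e_l$
with $M_i\le2^k\le M_r$. It has $O(\ell^r)$ elements. Let $F(a)$ list the real and imaginary parts
of
\begin{equation}\label{features}
M_i^2\,\mathbf e(\omega^\top u(a)),\qquad\omega\in W_i,\quad1\le i\le r,
\end{equation}
each rounded to an integer with error at most one. The arguments are dyadic rationals with
$O(\ell)$ bits, and sines and cosines can be computed to $O(\ell)$ bits in polynomial time. Hence
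$F$ and $\eta$ have circuits of size polynomial in $\ell$.

Each step of $P$ changes $u$ by at most $2$ in each coordinate and has mean zero. Also
$\norm\omega_1\le r/M_i$. By Taylor's formula the drift of each function \eqref{features} has
modulus at most $8\pi^2r^2$. Rounding adds at most $2$ per coordinate. This proves \eqref{z1}.

\paragraph{Choice of a scale.}
Let $\alpha\ne0$ be $r$-sparse and let $a^0$ maximize $|\alpha_a|$. Consider the distances, in the
maximum norm of the torus, from $a^0$ to the other points of the support. There are at most $r-1$
of them, so one of the intervals $[M_{i-1}/2,M_i/2)$, $1\le i\le r$, contains none. Fix this $i$
and put $Q=M_{i-1}$. Call a point of the support \emph{near} if its distance from $a^0$ is less
than $Q/2$, and \emph{far} otherwise. We construct a trigonometric polynomial that isolates $a^0$.

\paragraph{Far points.}
A far point $b$ differs from $a^0$ in some coordinate $l$ by a distance $\rho\in[M_i/2,M_r/2]$.
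Choose $2^k\in[2\rho,4\rho)$, so that $M_i\le2^k\le M_r$, and put
\[
\psi_b(u)=1-\mathbf e\big(2^{-k}(u_l-u_l(b))\big).
\]
Then $\psi_b(u(b))=0$ and $|\psi_b|\le2$. Since $\rho/2^k\in(1/4,1/2]$, also
$|\psi_b(u(a^0))|\ge1$.

\paragraph{Near points.}
Suppose there are $k\le r$ near points, including $a^0$, and lift them to $\Z^r$ around $a^0$. They
are distinct modulo $Q$, so the integers $n_{i-1}(a)$ are distinct. Let $\tilde u(a)$ be $u(a)-a^0$
with the terms of index $i,\dots,r-1$ removed from the sum. Consider the $k\times k$ matrix with
rows $(1,\tilde u_1(a),\dots,\tilde u_{k-1}(a))$.

Its determinant is nonzero. Indeed, replace the factor $Q^{-E}$ in the term of index $i-1$ by a
variable. The determinant becomes a polynomial of degree $k-1$, whose leading coefficient is the
nonzero Vandermonde determinant of the $n_{i-1}(a)$. After multiplication by $Q$ it has integer
coefficients, since $M_{i-2}^{Er}$ divides $Q$ when $i\ge2$. Its leading coefficient then has
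modulus at most $Q^{r^3+1}<Q^E$. By the rational root theorem, $Q^{-E}$ is not a root.

The entries of the matrix are multiples of $Q^{-E}$ and have modulus at most $Q$. The determinant
therefore has modulus at least $Q^{-Er}$. By Cramer's rule there is an affine function of
$\tilde u_1,\dots,\tilde u_{k-1}$, with coefficients of modulus at most
$r!\,Q^{r+Er}\le M_i^{1/2}$, which equals $1$ at $a^0$ and $0$ at the other near points.

Define $\psi_0(u)$ by replacing, in this function, each $\tilde u_l$ by
$(M_i/2\pi)\sin(2\pi(u_l-a^0_l)/M_i)$. At a near point the two quantities differ by at most
$(7Q^3+2)/M_i^2\le1/M_i$. The values of $\psi_0$ at the near points are thus within $rM_i^{-1/2}$
of the prescribed values $1$ and $0$.

\paragraph{Conclusion.}
The product $\psi=\psi_0\prod_{b\ \mathrm{far}}\psi_b$ has frequencies in $W_i$, and the moduli of
its coefficients sum to at most $r2^rM_i^{3/2}$. It vanishes at the far points. Its modulus is at
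least $1/2$ at $a^0$, and at most $r2^rM_i^{-1/2}$ at the other near points. Hence
\[
\Big|\sum_a\alpha_a\psi(u(a))\Big|\ge\frac{|\alpha_{a^0}|}4\ge\frac{\norm\alpha_1}{4r}.
\]
It follows that, for some $\omega\in W_i$,
\[
\Big|\sum_a\alpha_aM_i^2\,\mathbf e(\omega^\top u(a))\Big|
\ge\frac{M_i^{1/2}}{4r^22^r}\norm\alpha_1 .
\]
Since $M_i^{1/2}\ge2^{2\ell}$, and rounding changes the real and imaginary parts by at most
$\norm\alpha_1$, this proves \eqref{z2}. \qed

\subsection{Proof of Lemma \ref{encode}}

Put $L=20K$ and $B=8L$, so that $r=B+2$. Let $w$ be the least multiple of $10$ exceeding both
$5(\nu+1)^{r+1}$ and a sufficiently large constant depending on $K$. Put $b=w^B$.

\paragraph{A matrix with few sparse dependencies.}
Let $\Gamma$ have $2Lw$ rows and $b$ columns, with independent entries uniform on $\{1,\dots,w\}$.
On a subspace of dimension at most $Lw$, some $Lw$ coordinates determine the others. So a column
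lies in a given such subspace with probability at most $w^{-Lw}$ \citep{Odlyzko}.

If $k\le Lw$ columns have nullity at least $j$, then $j$ of them lie in the span of their
predecessors. The probability that this happens for some set of $k$ columns is at most
$w^{Bk}k^jw^{-jLw}$. This tends to zero with $w$ for $(k,j)=(w/10,1)$ and for $(k,j)=(Lw,B+1)$. We
fix $\Gamma$ such that any $w/10$ columns are independent, and any $Lw$ columns have nullity at
most $B$.

\paragraph{The vectors $c^z$.}
There are at least $w^{(B-1)w}$ Boolean vectors $u\in\{0,1\}^b$ with exactly $w$ ones. On them
$\Gamma u$ takes at most $(w^2)^{2Lw}=w^{Bw/2}$ values. So some value $g_0$ is taken on a family
$\mathcal F$ of at least $b^{w/4}$ of these vectors.

Sauer's lemma \citep{Sauer} states that a subset of $\{0,1\}^b$ with more than
$\sum_{i<k}\binom bi$ elements realizes all $2^k$ patterns on some set of $k$ coordinates. It
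applies to $\mathcal F$ with $k=w/5$. There are at most $(\nu+1)^{r+1}\le w/5$ monomials of degree
at most $r+1$ in $\nu$ variables; assign one of these coordinates to each. For $z\in Z$ choose
$u^z\in\mathcal F$ whose assigned coordinates are the values of the monomials at $z$. Define
\[
c^z=u^z(u^z)^\top,\qquad s_1=w^2,\qquad q_1=b^2 .
\]

\paragraph{Sparsity implies low rank.}
Let $U=\{u:\Gamma u\in\R g_0\}$. By the choice of $\Gamma$, a subspace of $U$ supported on $Lw$
coordinates has dimension at most $B+1$. Also, any two $(w/20)$-sparse vectors of $U$ are linearly
dependent, because a nontrivial combination of them lies in $\ker\Gamma$ and is $(w/10)$-sparse.

Suppose that the symmetric matrix $X=\sum_z\alpha_zc^z$ has at most $Kw^2$ nonzero entries. Its
columns lie in $U$. At most $Lw$ of them have more than $w/20$ nonzero entries, and the others are
multiples of a single vector $u^*$. So $\{X\zeta:\zeta\perp u^*\}$ is a subspace of $U$ supported
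on $Lw$ coordinates. Its dimension is at least $\operatorname{rank}X-1$, whence
$\operatorname{rank}X\le r$.

\paragraph{Low rank implies few points.}
For a polynomial $g$ put $\mathcal L(g)=\sum_z\alpha_zg(z)$. Let $r_t$ be the rank of the bilinear
form $\langle g,g'\rangle=\mathcal L(gg')$ on the space $\mathcal P_t$ of polynomials of degree at
most $t$. For $t\le r+1$ its matrix is a submatrix of $X$, so $0\le r_0\le\dots\le r_{r+1}\le r$.
Choose $t\le r$ with $r_t=r_{t+1}$.

Let $V$ be the quotient of $\mathcal P_{t+1}$ by the kernel of the form. The form is nondegenerate
on $V$, and $\dim V\le r$. Since $r_t=r_{t+1}$, every class has a representative in $\mathcal P_t$.
Define $T_i[g]=[z_ig]$ for $g\in\mathcal P_t$. This is well defined: if $[g]=0$, then
$\langle z_ig,g'\rangle=\langle g,z_ig'\rangle=0$ for all $g'\in\mathcal P_t$. Each $T_i$ is
self-adjoint for the form, and for $g,g'\in\mathcal P_t$,
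\[
\langle T_iT_j[g],[g']\rangle=\langle T_j[g],T_i[g']\rangle=\mathcal L(z_iz_jgg').
\]
Hence the $T_i$ commute, and $\langle Q(T)[g],[g']\rangle=\mathcal L(Qgg')$ for every polynomial
$Q$ of degree at most two. In particular $Q(T)=0$ if such a $Q$ vanishes on $Z$. This applies to
$z_i^2-z_i$ and to the equations defining $Z$.

The $T_i$ are therefore simultaneously diagonalizable. They have at most $r$ joint eigenvalues, all
of which lie in $Z$. Decompose $[1]=\sum_z\epsilon_z$ along the joint eigenspaces and put
$\alpha'_z=\langle\epsilon_z,[1]\rangle$. For affine $g$,
\[
\mathcal L(g)=\langle g(T)[1],[1]\rangle=\sum_z\alpha'_zg(z),
\]
as required. \qed

\subsection{Proof of Theorem \ref{main}}

\paragraph{The configuration.}
Apply Lemma \ref{zigzag} with $r=320K+2$. Write its circuit with AND and NOT gates, and with a
separate wire for each output bit. Let $z(a)\in\{0,1\}^\nu$ list the values of all wires on input
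$a$. The set $Z=\{z(a):a\in\Omega\}$ is defined by the gate equations $z_k=z_iz_j$ and $z_k=1-z_i$.
Both $F(a)$ and $\eta(a)$ are affine functions of $z(a)$, and $p+1\le\nu\le\ell^{O(1)}$. Apply
Lemma \ref{encode} with $2K$ in place of $K$, and define
\[
x^a=\big(2^{-\ell}c^{z(a)},\ 2^{-\ell}F(a),\ \eta(a)\big)\in\R^q,\qquad s_0=2s_1 .
\]
These points are $s_0$-sparse, and $q,s_0\le\ell^{C_1}$ for a constant $C_1$ depending on $K$. By
\eqref{z1}, condition (C2) holds with $R=2^{\ell/2}$ when $\ell$ is large.

Let $x=\sum_a\alpha_ax^a$ be $Ks_0$-sparse. Lemma \ref{encode} gives an $r$-sparse $\alpha'$ with
the same weighted sums of $F$ and $\eta$ as $\alpha$. By \eqref{z2},
\begin{equation}\label{flat2}
|x_q|\le\norm{\alpha'}_1\le2^{-\ell}\Big\Vert\sum_a\alpha'_aF(a)\Big\Vert\le\norm{\bar x}.
\end{equation}
In particular, the $x^a$ span a proper subspace. The vectors $2^\ell x^a$ have integer entries of
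size $\exp(\ell^{O(1)})$. By Cramer's rule their span is the kernel of a nonzero integer matrix
$H_0$ with $\norm{H_0}\le\exp(\ell^{O(1)})$.

For a nonzero submatrix formed by columns of $H_0$, the product of the squared nonzero singular
values is a positive integer. Each of these singular values is therefore at least
$\norm{H_0}^{-q}$. Put $H=2\norm{H_0}^qH_0$. Then every $x$ is within $\norm{Hx}/2$ of a vector of
$\ker H$ whose support is contained in that of $x$. Together with \eqref{flat2}, this gives (C1)
with $k=Ks_0$.

\paragraph{Parts (a), (c) and (d).}
Take $\ell=\lfloor(\sqrt m/2)^{1/C_1}\rfloor$ and pad the configuration to dimension $q=m/2$. Put
$s=2s_0\le\sqrt m$, and define $G$ by \eqref{design} with
\[
\tau=\max\Big\{(4m\norm{A_0})^2,\ \ 4^mR^8,\ \ 10mR^2\max_a\norm{x^a}\Big\},
\qquad\varrho=\tau^2 .
\]
Then $\log\tau\le m^{O(1)}$ and $R\ge\exp(m^c)\ge m$. The value $t=5\sqrt R\,(m+R\tau/2)$ is allowed
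in Proposition \ref{lower}. It satisfies $t\le10mR^2\tau$, so all the points $t\theta^a$ lie in
$\mathcal S$. Parts (a), (c) and (d) now follow from Lemma \ref{assemble} and Propositions \ref{ss}
and \ref{lower}.

\paragraph{Part (b).}
Fix $\theta\in\mathcal S$, and write $\hat\theta=\hat\theta_{ARD}$ and $e=\hat\theta-\theta$. We use
the ridge regression identity
\[
y^\top\Sigma_y(\lambda)^{-1}y=\min_u\ \norm{y-Gu}^2+\sum_ju_j^2/\lambda_j ,
\]
in which $u_j=0$ is imposed when $\lambda_j=0$. For $\lambda=\hat\lambda$ the minimizer is
$\hat\theta$. At $\lambda_j=\theta_j^2$, the choice $u=\theta$ and Hadamard's inequality bound the
objective \eqref{ard} by
\[
s\log(1+\tau^5/2)+\norm v^2+s\le\norm v^2+6s\log\tau .
\]

We next bound the objective at $\hat\lambda$ from below. Put $\kappa_j=\hat\lambda_j+
\hat\lambda_{q+j}$ and $\rho_j^2=\hat\theta_j^2+\hat\theta_{q+j}^2$. Since $\Sigma_y\succeq I$, its
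determinant is at least that of its lower right $q\times q$ block. As $D_{jj}^2\ge\tau/2$, this
gives $\log\det\Sigma_y(\hat\lambda)\ge\sum_j\log(1+\tau\kappa_j/4)$. For $\kappa_j>0$,
\[
\frac{1+\tau\rho_j^2/4}{1+\tau\kappa_j/4}\le\max(1,\rho_j^2/\kappa_j)\le\exp(\rho_j^2/\kappa_j),
\]
and $\rho_j^2/\kappa_j$ is at most the contribution of the pair $j,q+j$ to the ridge penalty. If
$\kappa_j=0$ then $\rho_j=0$. Optimality of $\hat\lambda$ therefore yields
\begin{equation}\label{ardineq}
\norm{y-G\hat\theta}^2+\sum_{j=1}^q\log(1+\tau\rho_j^2/4)\le\norm v^2+6s\log\tau .
\end{equation}
In particular $\norm{Ge}^2\le4\norm v^2+12s\log\tau$. Since $m\le\log\tau$, we have
$(\E\norm{Ge}^4)^{1/2}=O(s\log\tau)$.

Suppose that $\norm v^2\le\log\tau$. Each index with $\rho_j^2\ge4\tau^{-1/2}$ contributes at least
$\frac12\log\tau$ to \eqref{ardineq}, so there are at most $14s$ such indices. In the variables of
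\eqref{pm} we can thus write $e_+=u+u'$, with disjoint supports, where $u$ is $15s$-sparse and
$\norm{u'}^2\le4m\tau^{-1/2}\le1/\norm{A_0}\le1$. Because $15s\le Ks_0$, inequality \eqref{a0}
applies and gives
\[
\norm u^2\le3u^\top A_0u\le6\,e_+^\top A_0e_++6 .
\]
Hence $\norm e^2\le6\norm{Ge}^2+7$ on this event.

The complementary event has probability at most $\tau^{-1/4}\,\E\exp(\norm v^2/4)=
2^{m/2}\tau^{-1/4}\le R^{-2}$. On it we use $\norm e^2\le R\norm{Ge}^2$. By the Cauchy--Schwarz
inequality,
\[
\E\norm e^2\le6\,\E\norm{Ge}^2+7+(\E\norm{Ge}^4)^{1/2}=O(s\log\tau)\le m^C ,
\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{upper}}

Rescale so that $\phi=1$. If no eigenvalue of $A$ is below $1/2$, least squares has MSE at most
$2m$. Otherwise we may assume that exactly $d$ are, and call them $\varepsilon_1^2,\dots,
\varepsilon_d^2$. Let $h\in\R^d$ collect the corresponding eigencoordinates of $\theta$. Let $\mu$
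collect the other eigencoordinates, each multiplied by the square root of its eigenvalue. The data
are then equivalent to
\[
y'=\mu+v',\qquad y''_i=\varepsilon_ih_i+v''_i,
\]
with independent standard Gaussian noise, and $\norm\theta^2\le2\norm\mu^2+\norm h^2$.

On each $V_j+V_k$ we have $\norm h^2\le\norm{G\theta}^2\le\norm\mu^2+\norm h^2/2$, that is,
\begin{equation}\label{lip}
\norm h\le\sqrt2\,\norm\mu .
\end{equation}
So $V_j$ is the graph of a linear map $L_j$, of norm at most $\sqrt2$, over a subspace $U_j$. With
$\Pi_j$ the projection onto $U_j$, define
\[
g_{ij}(\mu)=(L_j\Pi_j\mu)_i+\sqrt2\,\dist(\mu,U_j),\qquad g_i=\min_jg_{ij},\qquad
S_i=\sum_jg_{ij}.
\]
Each $g_{ij}$ is convex and $2$-Lipschitz. If $(\mu,h)\in V_k$, then $g_{ik}(\mu)=h_i$, and
\eqref{lip} applied to $(\mu-\Pi_j\mu,\,h-L_j\Pi_j\mu)$ gives $g_{ij}(\mu)\ge h_i$ for all $j$. Thus
$g_i(\mu)=h_i$ on $\bigcup_jV_j$. For $\gamma>0$ set
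\[
f=\gamma\sum_{i=1}^d\big(|h_i-g_i|+2S_i-g_i\big)
=\gamma\sum_{i=1}^d\max\big\{h_i+2(S_i-g_i),\ 2S_i-h_i\big\}.
\]
Since $S_i-g_i=\max_j\sum_{l\ne j}g_{il}$, the penalty $f$ is convex. It is $4\gamma dM$-Lipschitz
in $\mu$.

Let $(\hat\mu,\hat h)$ be the estimate, and $(\mu,h)$ the true parameter. Optimality in the first
variable gives $\norm{\hat\mu-y'}\le4\gamma dM$, so
\[
\E\norm{\hat\mu-\mu}^2\le2m+32\gamma^2d^2M^2 .
\]
Optimality in the second shows that $\hat h_i$ is the point nearest to $g_i(\hat\mu)$ in the
interval with center $y''_i/\varepsilon_i$ and radius $\gamma/\varepsilon_i^2$. Therefore
\[
|\hat h_i-h_i|\le|g_i(\hat\mu)-g_i(\mu)|
+\Big(\frac{|v''_i|}{\varepsilon_i}-\frac\gamma{\varepsilon_i^2}\Big)_+
\le2\norm{\hat\mu-\mu}+\frac{(v''_i)^2}{4\gamma}.
\]
The MSE is thus at most $10d(2m+32\gamma^2d^2M^2)+3d/(8\gamma^2)$. The choice $\gamma^2=1/(30dM)$
gives the result. \qed

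\end{document}
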